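# Capacity of strong attractor patterns beyond the square law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern that is presented $d$ times to a Hopfield network of $N$ neurons can, according to mean field theory, be retrieved among order $d^2N$ random patterns. We determine how far this square law can be improved by changing the learning rule. We consider a single repeated pattern in a stream of independent uniform patterns, and retrieval from a randomly corrupted cue. Let $\ln^{(j)}$ denote the $j$-fold iterated logarithm. For fixed $d\ge2$, we show that if the Hebbian learning rate is a suitable function of the energy of the incoming pattern, the repeated pattern is retrieved with $o(N)$ errors among $(1-o(1))N^2/(4\ln^{(d-1)}N)$ patterns. This order is optimal for noisy synapses. Suppose a rule must tolerate Gaussian noise of arbitrary timing, whose total variance is a fraction $\nu\in(0,1)$ of the permitted mean square weight. Then the best capacity of any online rule, with any retrieval procedure, is $(1+o(1))\ln(1/\nu)N^2/(4\ln^{(d-1)}N)$. Thus a second presentation is worth almost a factor of $N$, and each further one replaces the remaining logarithm by its logarithm.

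## 1 Introduction: Repetition and familiarity in Hopfield networks

A strong pattern of a Hopfield network [8] is one that has been presented to it several times. The number of presentations is its degree. Such patterns were proposed in [7] as a model of behavioural prototypes. Edalat [6] solved the mean field equations for a single strong pattern, under an assumption equivalent to replica symmetry, and found that a pattern of degree $d$ survives among more than $0.138\,d^2N$ random patterns. The replica symmetric calculation in [9] gives $2(d-1)^2N/\pi$ for $d\ge3$. These results concern the plain Hebbian rule, which treats a repetition exactly as it treats a first presentation. We ask what the same network can achieve on the same data with other rules.

Two ideas from neuroscience suggest that it can do much better. Bogacz, Brown and Giraud-Carrier [3] observed that the Hopfield energy distinguishes familiar from novel patterns up to loads of order $N^2$, long after retrieval has failed. Lindsey and Litwin-Kumar [10] proposed that familiarity in a short-term memory should gate learning in a long-term memory, and analysed the resulting gain in signal to noise ratio for recurring memories.

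We apply these ideas within a single weight matrix, which gates its own learning. This lets the gain compound from one presentation to the next. It also creates a feedback loop: patterns mistaken for familiar ones are reinforced, and then affect all later decisions. The main work in our construction is to control this loop.

The closest lower bounds concern the needle problem for data streams [11, 4]. Detecting an item that occurs about $d$ times among $p$ requires $\Omega(p/d^2)$ bits of memory, and this is tight for $d\le\sqrt{p/\log^3p}$ [4]. We show that retrieving the item is harder. For fixed $d\ge2$ and $N\ln N\le p\le e^{\sqrt N}$, it takes $(1+o(1))\,p\ln^{(d-1)}N/\ln2$ bits.

Iterated logarithms also govern the round complexity of two-party sparse set disjointness, as shown by Sağlam and Tardos [13]. Our constructions share with their protocol the device of successively more selective filters. Our converse is a separate argument for one-pass retrieval, built on the direct sum principle for information [1], and it gives the leading constant.

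We will use Doob's $L^2$ maximal inequality, the maximal inequality for nonnegative supermartingales, and elementary properties of mutual information [5]. Write $\|f\|_q$ for the $L^q$ norm under the uniform law $U$ on $\{\pm1\}^N$. We also need the following result.

**Theorem 1.1** *(Hypercontractivity [12, Chapter 9]) If $f$ is a polynomial of degree at most $k$ on $\{\pm1\}^N$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$.* □

## 2 Online learning rules

Weights are symmetric $N\times N$ matrices with zero diagonal. Put $M=N(N-1)/2$ and $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$. We write $|A|$ for the corresponding norm and $\|A\|\le\sqrt2|A|$ for the operator norm. For vectors, $|\cdot|$ is the Euclidean norm. The Hebbian increment of a pattern $x$ and its *familiarity* are
$$v(x)=xx^T-I,\qquad F(W,x)=\langle W,v(x)\rangle/M .$$
Thus $-MF(W,x)=-\frac12x^TWx$ is the energy of $x$. We have $|v(x)|^2=M$, and orthonormality of the functions $x_ix_j$ gives
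$$\|F(W,\cdot)\|_2=|W|/M,\qquad |\mathrm E[f(x)v(x)]|\le\|f\|_2. \tag{1}$$

The network receives patterns $x_1,\dots,x_p$. A *schedule* is a set $\mathcal T$ of $d$ times, at which $x_t$ equals the strong pattern $\xi$. The other patterns are called *simple*. They and $\xi$ are independent with law $U$. Fix $0<m<m'<1$. A cue $y$ is obtained by flipping each entry of $\xi$ independently with probability $(1-m)/2$. An output $\hat\xi\in\{\pm1\}^N$ *retrieves* $\xi$ if $\hat\xi\cdot\xi\ge m'N$.

An *online rule* consists of a range $P>0$, a decoder $\hat\xi(W_p,y)$ and arbitrary measurable updates
$$W_0=0,\qquad W_t=\Psi_t(W_{t-1},x_t)+Z_t .$$
The synaptic noise $Z_t$ has independent $\mathcal N(0,\nu_t)$ entries above the diagonal. The rule *succeeds at noise level* $\nu$ if, with probability tending to one, it retrieves $\xi$ and keeps $|W_t|^2\le PM$ for all $t$. This must hold uniformly over schedules and over deterministic sequences with $\sum_t\nu_t\le\nu P$. The rule may depend on $N,p,d,\nu$, but not on $\mathcal T$ or $(\nu_t)$. Some noise is needed for a converse, since exact real weights can record the entire stream.

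A *gated Hebbian rule* has the form
$$W_t=W_{t-1}+g\big(F(W_{t-1},x_t)\big)\,v(x_t)+Z_t,\qquad \hat\xi=\operatorname{sgn}(W_py), \tag{2}$$
where $g\ge1$ is nondecreasing and does not depend on $t$. Up to normalisation, $g\equiv1$ gives the weights of [6].

Write $\ell_0=N$ and $\ell_j=\ln\ell_{j-1}$, and let $\ln^*N$ be the least $j$ with $\ell_j\le1$.

**Theorem 2.1** *In (i) and (ii), fix $d\ge2$ and $\epsilon>0$, and put $p_*=N^2/(4\ell_{d-1})$.*

*(i) For fixed $0\le\nu<1$, a gated Hebbian rule succeeds if $p\le(1-\epsilon)(1-\nu)p_*$. With probability tending to one, its output has $o(N)$ errors, and the asynchronous zero temperature dynamics started there stays within distance $o(N)$ of $\xi$ forever.*

*(ii) For fixed $0<\nu<1$, some online rule succeeds if $p\le(1-\epsilon)\ln(1/\nu)p_*$, and none succeeds if $p\ge(1+\epsilon)\ln(1/\nu)p_*$.*

*(iii) Fix $0<\nu<1$ and let $2\ln^*N\le d=N^{o(1)}$. There are $c,C>0$, depending only on $\nu$, such that a gated Hebbian rule succeeds if $p\le c\,d^2N^2/\ln d$, and no online rule succeeds if $p\ge Cd^2N^2\ln d$.*

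For fixed $d$, the rule (2) therefore attains at least the fraction $(1-\nu)/\ln(1/\nu)$ of the optimal capacity. This exceeds $0.72$ at $\nu=1/2$ and tends to one as $\nu\to1$.

We first note that the square law cannot be beaten by increments that ignore the current weights. If $V$ is independent of $(\xi,y)$, then Hoeffding's inequality, conditionally on $(V,y)$, gives
$$\Pr\big(\hat\xi(V,y)\text{ retrieves }\xi\big)\le e^{-c_1N},\qquad c_1=(m'-m)^2/2. \tag{3}$$

**Proposition 2.2** *Suppose $\Psi_t(W,x)=W+\Phi_t(x)$, where $\sum_t\mathrm E|\Phi_t-\mathrm E\Phi_t|^2\le PM$ under $U$. If the rule succeeds at a fixed noise level $\nu>0$, then $p=O(d^2N)$.*

*Proof.* Let $\mathcal T$ index the $d$ smallest terms of the sum, and put all the noise at time $p$. The total variance of $\sum_{t\in\mathcal T}\Phi_t(\xi)$ is at most $d^2PM/p$. The Gaussian channel bound gives $I(\xi;W_p)\le d^2M/(2\nu p)$. By (3) and data processing for relative entropy, retrieval with probability $1/2$ requires $I(\xi;W_p)\ge c_1N/2-\ln2$. □

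## 3 Stability of strong patterns under gated learning

The familiarity of a new pattern fluctuates on some scale $\sigma$, and exceeds $u\sigma$ with probability about $e^{-u^2/2}$. We can therefore give such a pattern a gain of almost $e^{u^2/4}$ without changing the mean square gain. If the pattern returns, its familiarity is exponentially larger than before. We now make this precise.

Fix $0<\eta<1/20$ and put $b=1/4-2\eta$ and $u_*=N^{1/2+\eta}$. Given an integer $k\ge1$ and a number $u_0$, define
$$\sigma=k/u_0,\qquad u_j=\min\{u_*,\exp(bu_{j-1}^2)\},\qquad G_j=\sigma u_j,\qquad G_*=\sigma u_* .$$
Let $r$ be the first index with $u_r=u_*$, and put $\kappa=u_1^{-\eta}$. We assume
$$u_0\to\infty,\quad u_0\le\ln N,\quad k+r\le d=N^{o(1)},\quad \gamma:=(1+\sigma)^2\kappa\to0,\quad p+\sum_t\nu_t\le\sigma^2M. \tag{4}$$
Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1-2\eta]$ and $1$ on $[1-\eta,\infty)$. Our gain is
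$$g(f)=1+h(f),\qquad h(f)=\sum_{j=1}^rG_j\,\psi(f/G_{j-1}). \tag{5}$$

In this section constants depend only on $\eta$, and $N$ is large. Since $u_j\ge2u_{j-1}$ for $1\le j<r$, we have $\sum_{j=1}^ru_j^{-\eta}\le C\kappa$ and $g\le4G_*$. We will show that the weights stay in the set
$$\mathcal G=\{W:\ |W|\le(1+\eta/4)\sigma M,\ \ \|W\|\le\sigma N^{7/4}\}.$$
We need two lemmas about one learning step from this set.

**Lemma 3.1** *If $W\in\mathcal G$, $0\le u\le\ln N$ and $x$ is uniform, then $\Pr(F(W,x)\ge u\sigma)\le e^{-(1-\eta)u^2/2}$.*

*Proof.* Put $\lambda=u/(\sigma M)$, so that $\lambda\|W\|=o(1)$. The form $x^TWx$ is affine in each coordinate, and $\cosh t\le e^{t^2/2}$. Replacing the coordinates one at a time by standard Gaussians can therefore only increase its exponential moments. As $\operatorname{tr}W=0$,
$$\mathrm Ee^{\lambda x^TWx/2}\le\det(I-\lambda W)^{-1/2}\le\exp\frac{\lambda^2|W|^2}{2(1-\lambda\|W\|)}\le e^{(1+\eta)u^2/2}.$$
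Now apply Markov's inequality. □

Write $h_W(x)=h(F(W,x))$ and $q=(2+4\eta)/(1+\eta)>2$. Define $q'$ by $1/q+1/q'=1/2$.

**Lemma 3.2** *For $W,W'\in\mathcal G$:*

*(a) $\|h_W\|_q\le C\kappa\sigma$;*

*(b) $\|h_W-h_{W'}\|_2\le C\kappa|W-W'|/M$;*

*(c) $\|\mathrm E[h_W(x)v(x)]\|\le C\kappa\|W\|/M$.*

*Proof.* Let $A_j=\{x:F(W,x)>(1-2\eta)G_{j-1}\}$. We have $u_{j-1}\ge\sqrt{(\ln u_j)/b}$, and the right side is $O(\sqrt{\ln N})$. Lemma 3.1 gives
$$\Pr(A_j)\le u_j^{-(1-5\eta)/(2b)}\le u_j^{-2-4\eta}.$$
Hence $G_j\|1_{A_j}\|_q\le\sigma u_j^{-\eta}$, which proves (a). By Hölder's inequality and Theorem 1.1, every polynomial $Q$ of degree at most three satisfies
$$G_j\|1_{A_j}Q\|_2\le C\sigma u_j^{-\eta}\|Q\|_2. \tag{6}$$

Put $\phi(f)=\psi(f/G_{j-1})$. Since $G_{j-1}\ge\sigma$, we have $|\phi'|\le C/\sigma$ and $|\phi''|\le C/\sigma^2$. If $A_j'$ is the set corresponding to $W'$, then
$$|\phi(F(W,x))-\phi(F(W',x))|\le(C/\sigma)\,|F(W-W',x)|\,(1_{A_j}+1_{A'_j}).$$
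Applying (6) and (1), and summing over $j$, proves (b).

For (c), fix a unit vector $a$. Put $L_i=\sum_{l\ne i}a_lx_l$ and $f_i=(Wx)_i/M$, neither of which depends on $x_i$. Then $a^Tv(x)a=\sum_ia_ix_iL_i$. Flipping $x_i$ changes $F=F(W,x)$ to $F-2x_if_i$. Averaging over this flip and using Taylor's formula, we obtain
$$\mathrm E[\phi(F)x_iL_i]=\mathrm E[\phi'(F)f_iL_i]+e_i,\qquad |e_i|\le C\sigma^{-2}\,\mathrm E[1_{A_j}f_i^2|L_i|].$$
Here we used that the remainder vanishes unless $x$ or its flip lies in $A_j$.

Let $W_{i\cdot}$ be row $i$ of $W$, so that $|W_{i\cdot}|\le\|W\|$. Since $\sum_ia_if_iL_i=(a\cdot f)(a\cdot x)-\sum_ia_i^2f_ix_i$, Hölder's inequality and Theorem 1.1 give
$$\Big\|\sum_ia_if_iL_i\Big\|_2\le\frac{C\|W\|}M .$$
They also give
$$\sum_i|a_i|\,\|f_i^2L_i\|_2\le\frac C{M^2}\sum_i|a_i||W_{i\cdot}|^2\le\frac{C\|W\||W|}{M^2}\le\frac{C\sigma\|W\|}M.$$
As $\phi'(F)$ vanishes off $A_j$, (6) yields $G_j|\mathrm E[\phi(F)a^Tv(x)a]|\le Cu_j^{-\eta}\|W\|/M$. Sum over $j$ and maximise over $a$. □

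**Theorem 3.3** *Assume (4), and use the rule (2) with gain (5). Let $D$ be the sum of the gains given to $\xi$, and let $H(S)=-\frac12S^TW_pS$. There is $\delta_0=\delta_0(\eta)>0$ such that the following hold with probability tending to one, uniformly in $\mathcal T$ and $(\nu_t)$.*

*(a) $W_t\in\mathcal G$ for all $t\le p$, and $D\ge G_*$.*

*(b) $\operatorname{sgn}(W_py)$ differs from $\xi$ in $o(N)$ entries.*

*(c) Uniformly over states $S$ at Hamming distance $\delta N\le\delta_0N$ from $\xi$,*
$$\delta-o(1)\le\frac{H(S)-H(\xi)}{DN^2}\le3\delta+o(1).$$

*Proof.* Let $D_t\le4dG_*$ be the gain given to $\xi$ up to time $t$. We compare the network with a second one, $\tilde W_t$, which follows (2) with the same simple patterns and noise but omits the Hebbian increment at times in $\mathcal T$. This network is independent of $(\xi,y)$. Put
$$R_t=W_t-\tilde W_t-D_tv(\xi).$$
Let $\tau$ be the first time at which one of the conditions
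$$W_t\in\mathcal G,\qquad\tilde W_t\in\mathcal G,\qquad|R_t|\le D_t\sqrt M \tag{7}$$
fails, with $\tau=p$ if there is none. Lemma 3.2 applies to every step up to and including step $\tau$.

Write $\mathrm E_s$ for expectation given $\xi$ and everything before step $s$. Decompose
$$W_t=D_tv(\xi)+B_t+X_t+Y_t .$$
Here $B_t$ is the sum, up to time $t$, of the noise and of the increments $v(x_s)$ of the simple patterns. With $h_s=h_{W_{s-1}}(x_s)$, the other terms are
$$Y_t=\sum_{s\le t,\,s\notin\mathcal T}\mathrm E_s[h_sv(x_s)],\qquad X_t=\sum_{s\le t,\,s\notin\mathcal T}h_sv(x_s)-Y_t .$$

*Step 1: the Euclidean norm.* The $M$ entries of $B_t$ are pairwise independent, with second moments at most $\sigma^2M$ and fourth moments at most $3\sigma^4M^2$. So the martingale $|B_t|^2-\mathrm E|B_t|^2$ has variance at most $3\sigma^4M^3$. By Doob's inequality, $\max_t|B_t|\le(1+o(1))\sigma M$ with high probability.

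Lemma 3.2(a), (1) and Doob's inequality give
$$\max_{t\le\tau}|Y_t|\le Cp\kappa\sigma\le C\gamma\sigma M,\qquad \mathrm E\max_{t\le\tau}|X_t|^2\le CpM\kappa^2\sigma^2\le C\gamma^2\sigma^2M^2 .$$
Also $D_t\sqrt M=o(\sigma M)$. Hence $\max_{t\le\tau}|W_t|\le(1+o(1))\sigma M$ with high probability.

*Step 2: the operator norm.* Let $a$ be a unit vector, possibly depending on $\xi$, and put $Q=(a\cdot x_s)^2-1$ for a simple pattern $x_s$. Since $a\cdot x_s$ is sub-Gaussian, there is a constant $c_0>0$ with $\|Qe^{2c_0|Q|}\|_{q'}\le C$. Let $\lambda=\pm c_0/G_*$ and $g_s=1+h_s$. For $s\le\tau$ we have $|\lambda g_s|\le4c_0$ and $\|g_s\|_q\le2$. From $e^z\le1+z+z^2e^{|z|}/2$ and Hölder's inequality,
$$\ln\mathrm E_s\exp\big(\lambda(g_sQ-\mathrm E_s[g_sQ])\big)\le\tfrac12\lambda^2\,\mathrm E_s[g_s^2Q^2e^{4c_0|Q|}]\le C\lambda^2 .$$
The noise $a^TZ_sa$ adds at most $\lambda^2\nu_s$. These bounds sum to at most $C\lambda^2\sigma^2M=O(N^{1-2\eta})$. The supermartingale maximal inequality gives, for $\theta>0$,
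$$\Pr\Big(\max_{t\le\tau}|a^T(B_t+X_t)a|\ge\theta G_*N\Big)\le2e^{-c_0\theta N+o(N)}. \tag{8}$$

Take a large constant $\theta$ and a union bound over a $1/4$-net of the unit sphere with at most $9^N$ points. This shows that $\max_{t\le\tau}\|B_t+X_t\|\le CG_*N$ with high probability. By Lemma 3.2(c), $\|Y_t\|\le C\gamma\max_{s\le t}\|W_s\|$. Since $\gamma\to0$, this term can be absorbed, and for all $t\le\tau$,
$$\max_{s\le t}\|W_s\|\le C(D_t+G_*)N,\qquad\|Y_t\|\le C\gamma(D_t+G_*)N. \tag{9}$$
In particular $\|W_t\|=o(\sigma N^{7/4})$. Steps 1 and 2 apply equally to $\tilde W$, with $D_t$ replaced by zero.

*Step 3: the effect of $\xi$ on the other gains.* We have $R_t=\sum_{s\le t}\Delta_s$, where
$$\Delta_s=\big(h_{W_{s-1}}(x_s)-h_{\tilde W_{s-1}}(x_s)\big)v(x_s)\quad(s\notin\mathcal T),$$
and $\Delta_s=0$ if $s\in\mathcal T$ or $D_{s-1}=0$. For $s\le\tau$, (7) gives $|W_{s-1}-\tilde W_{s-1}|\le2D_{s-1}\sqrt M$. By Lemma 3.2(b) and (1),
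$$|\mathrm E_s\Delta_s|\le C\kappa D_{s-1}/\sqrt M,\qquad\mathrm E_s|\Delta_s|^2\le C\kappa^2D_{s-1}^2 .$$
The conditional means up to time $t\le\tau$ thus contribute at most $C\gamma D_t\sqrt M$ to $|R_t|$.

For the remainder, consider the martingale $K_t=\sum_{s\le t}(\Delta_s-\mathrm E_s\Delta_s)/D_{s-1}$, with $0/0=0$. It satisfies $\mathrm E\max_{t\le\tau}|K_t|^2\le C\kappa^2p\le C\gamma^2M$. As $D_t$ is nondecreasing, summation by parts bounds the remainder by $2D_t\max_{s\le t}|K_s|$. Therefore, with high probability,
$$|R_t|\le\sqrt\gamma\,D_t\sqrt M\qquad\text{for all }t\le\tau. \tag{10}$$
Steps 1 to 3 show that, with high probability, (7) still holds at time $\tau$. In that case it never fails, and $\tau=p$.

*Step 4: the growth of the gain.* For $1\le j\le r$, let $t_j+1$ be the time of presentation number $k+j$ of $\xi$. By independence, (1) and Chebyshev's inequality,
$$\Pr\big(\tilde W_{t_j}\in\mathcal G,\ |F(\tilde W_{t_j},\xi)|>\eta G_{j-1}/2\big)\le Cu_{j-1}^{-2}.$$
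These probabilities sum to $O(u_0^{-2})=o(1)$, so we may assume that none of the events occurs.

We have $D_{t_1}\ge k=G_0$. If $D_{t_j}\ge G_{j-1}$, then (10) gives
$$F(W_{t_j},\xi)\ge(1-\sqrt\gamma)D_{t_j}-\eta G_{j-1}/2\ge(1-\eta)G_{j-1}.$$
This presentation therefore receives a gain of at least $G_j$. By induction $D\ge G_r=G_*$, which completes (a).

*Step 5: retrieval.* Put
$$W'=W_p-Dv(\xi)=\tilde W_p+R_p=B_p+X_p+Y_p .$$
Each $w\in\{y,\xi\}$ is uniform and independent of $\tilde W_p$. When $\tilde W_p\in\mathcal G$, the conditional mean of $|\tilde W_pw|^2$ is $2|\tilde W_p|^2=o(G_*^2N^3)$. Together with (10), this gives, with high probability,
$$|W'y|+|W'\xi|=o(DN^{3/2}). \tag{11}$$
Since $\xi\cdot y=(m+o(1))N$ with high probability, we get $|W_py-mDN\xi|=o(DN^{3/2})$. Every wrong sign contributes at least $(mDN)^2$ to the square of this norm, which proves (b).

For (c), write $S=\xi-2z$, where $z$ agrees with $\xi$ on $\delta N$ coordinates and vanishes elsewhere. Then
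$$H(S)-H(\xi)=2\delta(1-\delta)DN^2+2z^TW'\xi-2z^TY_pz-2z^T(B_p+X_p)z .$$
The second and third terms are uniformly $o(DN^2)$, by (11) and (9). Choose $\delta_0\le1/4$ so that there are at most $e^{c_0N/8}$ sets of at most $\delta_0N$ coordinates. Apply (8) with $\theta=1/4$ to all the corresponding vectors $z/|z|$. With high probability, the last term is then at most $\delta DN^2/2$ in absolute value for all of them. This proves (c). □

**Proof of Theorem 2.1(i) and the first half of (iii).** Take $\eta<1-\nu$ and $P=(1+\eta)\sigma^2M$. Every $W\in\mathcal G$ satisfies $|W|^2\le PM$, and the last condition in (4) holds if
$$p\le(1-\nu-\eta)\sigma^2M .$$

For fixed $d$, let $k=1$ and $2bu_0^2=(1+2\eta)\ell_{d-1}$. If $2bu_{j-1}^2\ge(1+2\eta)\ell_{d-j}$, then $u_j^2\ge\min\{u_*^2,\ell_{d-j-1}^{1+2\eta}\}$. So the hypothesis propagates until $u_*$ is reached. Since $\ell_0^{1+2\eta}=u_*^2$, we get $r\le d-1$. Also $\sigma\to0$ and $\kappa\to0$, so (4) holds. Finally,
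$$\sigma^2M=(1+o(1))\frac{1-8\eta}{1+2\eta}\,p_* .$$
Taking $\eta$ small gives the stated load. The asynchronous dynamics flips one neuron at a time and never increases $H$. By Theorem 3.3(c), it cannot move from distance $o(N)$ to a distance of order $N$.

For (iii), let $k=\lfloor d/2\rfloor$ and $u_0^2=3\ln k/(b\eta)$. Then $\kappa=k^{-3}$ and $\sigma\le k$, so $\gamma\to0$. Since $e^{bu^2}\ge e^u$ for large $u$, we have $r\le\ln^*N\le d-k$. Thus (4) holds, with $\sigma^2M$ of order $d^2N^2/\ln d$. □

## 4 Storage capacity for arbitrary rules

We say that a channel has *radius* at most $\Gamma$ if its output laws all have relative entropy at most $\Gamma$ with respect to one fixed law. For any input law, the mutual information between input and output is then at most $\Gamma$. A channel with at most $e^\Gamma$ possible outputs has this property.

The first lemma bounds what can be learned at one presentation in terms of what is already known.

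**Lemma 4.1** *Let $\xi$ have a law $\mu\le LU$. Place it at an independent uniform position in a block of $n$ patterns, the others being independent and uniform. If $V$ is obtained from the block by a channel of radius at most $\Gamma$, then $I(\xi;V)\le L\Gamma/n$.*

*Proof.* Write $U=L^{-1}\mu+(1-L^{-1})\mu'$. Generate each simple pattern from this mixture, and mark it if it comes from $\mu$. Let $J$ be the position of $\xi$, and let $K$ consist of $J$ and the marked positions.

Given $K$, the position $J$ is uniform in $K$ and independent of the block, and the patterns indexed by $K$ are independent with law $\mu$. Also $\xi$ is independent of $(K,J)$. Since information about independent variables is superadditive,
$$I(\xi;V)\le I(\xi;V\mid K,J)=\sum_A\frac{\Pr(K=A)}{|A|}\sum_{t\in A}I(x_t;V\mid K=A)\le\mathrm E\frac{\Gamma}{|K|}.$$
Finally $|K|-1$ is binomial with parameters $n-1$ and $1/L$, so $\mathrm E(1/|K|)\le L/n$. □

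A bound on information does not bound the posterior density, so iterating the lemma requires a truncation. Cut the stream into $d$ blocks of lengths $n_1,\dots,n_d$, and place $\xi$ at an independent uniform position in each. Suppose $V_j$ is obtained from block $j$ and $V_{<j}=(V_1,\dots,V_{j-1})$ by a channel of radius at most $\Gamma_j$.

**Lemma 4.2** *Let $\lambda_0=0$ and $\lambda_1,\dots,\lambda_d>0$, and put $a_j=1+\sum_{i\le j}e^{\lambda_{i-1}}\Gamma_i/n_i$. Any decoder that is given $V_{\le d}$ and $y$ retrieves $\xi$ with probability at most*
$$\sum_{j=1}^d\frac{a_j}{\lambda_j}+e^{\lambda_d-c_1N}.$$
*If $\lambda_1=\dots=\lambda_d$, the sum can be replaced by its last term.*

*Proof.* We define decreasing events $\Omega_j$ and random variables $\Lambda_j$, both determined by $(\xi,V_{\le j})$. Let $\Omega_0$ be the whole space and $\Lambda_0=0$. Let $Q_j(\cdot\mid V_{<j})$ be the law of $V_j$ given $V_{<j}$ and $\Omega_{j-1}$, chosen arbitrarily where that event has conditional probability zero.

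On $\Omega_{j-1}$, the law of $V_j$ given $(\xi,V_{<j})$ has a density with respect to $Q_j$, since it is a component of this finite mixture. Let $\iota_j$ be the logarithm of the density at $V_j$, and put $\iota_j=0$ off $\Omega_{j-1}$. Set
$$\Lambda_j=\Lambda_{j-1}+\iota_j,\qquad\Omega_j=\Omega_{j-1}\cap\{\Lambda_j\le\lambda_j\}.$$
The kernels $Q_1,\dots,Q_j$ define a probability law $Q^{(j)}$ for $V_{\le j}$. Multiplying the densities gives
$$\Pr\big((\xi,V_{\le j})\in\cdot\,,\ \Omega_j\big)\le e^{\lambda_j}\,U\otimes Q^{(j)}. \tag{12}$$

Let $\pi$ be the density of $\Pr(V_{\le j}\in\cdot\,,\Omega_j)$ with respect to $Q^{(j)}$. By (12), the law of $\xi$ given $V_{\le j}$ and $\Omega_j$ is at most $(e^{\lambda_j}/\pi)U$. Under this conditioning, the mean of $\iota_{j+1}$ is the mutual information between $\xi$ and $V_{j+1}$. Lemma 4.1 yields
$$\mathrm E\,\iota_{j+1}\le\int_{\pi>0}\frac{e^{\lambda_j}}{\pi}\,\frac{\Gamma_{j+1}}{n_{j+1}}\,\pi\,dQ^{(j)}\le e^{\lambda_j}\frac{\Gamma_{j+1}}{n_{j+1}} .$$

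We also have $\mathrm E[e^{-\iota_j}\mid\xi,V_{<j}]\le1$, so $\mathrm Ee^{-\Lambda_j}\le1$. Hence $\mathrm E\Lambda_j^+\le\mathrm E\Lambda_j+\mathrm Ee^{-\Lambda_j}\le a_j$, and Markov's inequality gives $\Pr(\Omega_{j-1}\setminus\Omega_j)\le a_j/\lambda_j$. If the thresholds are equal, the complement of $\Omega_d$ is $\{\Lambda_d>\lambda_d\}$, which has probability at most $a_d/\lambda_d$.

Finally, by (12) and (3), the probability that both $\Omega_d$ and retrieval occur is at most $e^{\lambda_d-c_1N}$. □

We first apply this to a learner whose memory between presentations is a noiseless string of bits. Its updates are arbitrary and may depend on time.

**Theorem 4.3** *Fix $d\ge2$ and let $N\ln N\le p\le e^{\sqrt N}$. The least number of bits of memory with which $\xi$ can be retrieved with probability tending to one, uniformly over schedules, is $(1+o(1))\,p\,\ell_{d-1}/\ln2$.*

*Proof.* For the lower bound we prove a statement that we will use again. Suppose that
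$$p\to\infty,\qquad p\ge(1+\epsilon)\Gamma_1/\ell_{d-1},\qquad\Gamma_j=O(\Gamma_1)\ \text{ for all }j. \tag{13}$$
We claim that, for suitable blocks, the probability of retrieval stays bounded away from one.

Give each of the blocks $2,\dots,d$ a small constant fraction of the stream, so that $\Gamma_1/n_1\le\theta^2\ell_{d-1}$ for a constant $0<\theta<1$. Choose
$$\lambda_1=\theta\ell_{d-1},\qquad\lambda_j=\ell_{d-1}^2e^{\lambda_{j-1}}\quad(2\le j\le d).$$
Then $a_1/\lambda_1\le\theta+o(1)$, and $a_j/\lambda_j=O(1/\ell_{d-1})$ for $j\ge2$. If $\lambda_{j-1}\le\theta\ell_{d-j+1}$, then $\lambda_j\le\ell_{d-1}^2\ell_{d-j}^\theta=o(\ell_{d-j})$. By induction $\lambda_d=o(N)$.

Lemma 4.2 now bounds the probability of retrieval by $\theta+o(1)$. This is an average over schedules, so the bound holds for some schedule. Taking $V_j$ to be the memory at the end of block $j$ proves the lower bound.

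For the upper bound we use a cascade of approximate membership tests, in the spirit of [2]. Put $q_1=p$ and $q_j=p/\ell_{d-j}$ for $2\le j\le d$. For $j<d$, let the $j$th *signature* of a pattern be its first $\lceil\log_2(q_j\ell_{d-j-1}\ell_{d-1})\rceil$ entries. Its $d$th signature is the whole pattern.

The learner keeps sets $\mathcal A_1,\dots,\mathcal A_d$, initially empty. On receiving a pattern, it finds the first $j$, if any, for which the $j$th signature is absent from $\mathcal A_j$. It inserts that signature unless this would make $|\mathcal A_j|>q_j$.

For $j<d$, a simple pattern has its $j$th signature in $\mathcal A_j$ with conditional probability at most $1/(\ell_{d-j-1}\ell_{d-1})$. The expected number of simple patterns that reach level $j+1$ is thus at most $q_{j+1}/\ell_{d-1}$. Since $q_{j+1}\to\infty$, Markov's inequality shows that with high probability no insertion is refused.

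In that case the first $j$ signatures of $\xi$ are stored after $j$ presentations, so $\xi\in\mathcal A_d$ at the end. The decoder returns the member of $\mathcal A_d$ closest to $y$. With high probability this is $\xi$, because the at most $e^{\sqrt N}$ simple patterns all have inner product below $mN/2$ with $y$.

For $j<d$, the logarithm of the number of possible sets $\mathcal A_j$ is at most
$$q_j\ln(2e\,\ell_{d-j-1}\ell_{d-1})=(1+o(1))\,q_j\ell_{d-j}.$$
This is $(1+o(1))p\ell_{d-1}$ for $j=1$ and $O(p)$ otherwise. The set $\mathcal A_d$ needs $O(q_dN)=O(p)$ bits. □

It remains to pass from bits to noisy synapses.

**Proof of Theorem 2.1(ii) and the second half of (iii).** For the impossibility statements, put noise of variance $\omega_jP$ at the last step of block $j$ and none elsewhere, where $\sum_j\omega_j\le\nu$. Let $V_j$ be the weights after that step.

Fix $\zeta>0$. If at such a step $|\Psi_t|^2>(1+\zeta-\omega_j)PM$, then $|W_t|^2$ has conditional mean above $(1+\zeta)PM$, and conditional variance at most $4P$ times this mean. By Chebyshev's inequality, the weights then stay in range with probability $O(1/M)$. We may therefore replace $\Psi_t$ by zero in all these cases. If the original rule succeeds, the modified one still retrieves $\xi$ with probability $1-o(1)-O(d/M)$.

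For the modified rule, the relative entropy of $\mathcal N(\Psi_t,\omega_jPI)$ with respect to $\mathcal N(0,(1+\zeta)PI)$ is at most
$$\Gamma_j=\frac M2\ln\frac{1+\zeta}{\omega_j}.$$

For fixed $d$, take $\omega_1=(1-\zeta)\nu$ and $\omega_j=\zeta\nu/d$ for $j\ge2$. If $p\ge(1+\epsilon)\ln(1/\nu)p_*$ and $\zeta$ is small, then (13) holds with $\epsilon/2$ in place of $\epsilon$. So the rule does not succeed.

For (iii), take $\zeta=1$, $\omega_j=\nu/d$, $n_j\ge\lfloor p/d\rfloor$ and $\lambda_j=4$. If $p\ge Cd^2N^2\ln d$ with $C$ large, then $a_d\le2$. Lemma 4.2 bounds the probability of retrieval by $1/2+o(1)$.

For the existence statement in (ii), we use the Gaussian channel coding theorem [14]. If $\rho<\frac12\ln(1+A/\nu)$, then for large $M$ there are at least $e^{\rho M}$ points on the sphere of radius $\sqrt{AM}$ in $\mathbb R^M$ with the following property. After $\mathcal N(0,\nu I)$ noise is added to any one of them, nearest point decoding fails with probability $e^{-\Omega(M)}$. The decoding cells are convex, so the same bound holds for smaller variances.

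Take $P=1$ and $A=1-\nu-\zeta$, and let these points represent the states of the learner in Theorem 4.3. At each step the rule decodes its weights, updates the state and encodes it again. At any one step, a decoding error or the event $|W_t|^2>M$ has probability $e^{-\Omega(M)}$. So with high probability neither ever occurs.

As $\zeta\to0$, we can take $\rho$ arbitrarily close to $\frac12\ln(1/\nu)$. There are then enough states for $p=\lfloor(1-\epsilon)\ln(1/\nu)p_*\rfloor$, and the same learner handles shorter streams. □

## 5 Conclusion

The square law of [6] has the best possible order among the noisy additive rules of Proposition 2.2, but the network itself can do far better. One scalar of feedback, the energy of the incoming pattern, raises the capacity for a single pattern of fixed degree $d\ge2$ from order $N$ to order $N^2/\ln^{(d-1)}N$. With noisy synapses no online rule improves this order, and we have found the optimal constant. For $2\ln^*N\le d=N^{o(1)}$ a square law reappears, up to factors of $\ln d$, with the number of synapses in place of the number of neurons.

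Our gain function depends on $N$ and $d$, and its largest value exceeds $\sqrt N$. We have not determined the capacity under smaller gains, the best constant within the class of gated Hebbian rules, or the correct power of $\ln d$ in Theorem 2.1(iii). The case of many strong patterns is also left open.
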